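# A change-of-measure proof of the mean-field limit of deep and recurrent neuronal networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Segadlo et al. used a saddle-point calculation to derive one set of mean-field equations for wide deep and recurrent networks with Gaussian priors. They concluded that both architectures have the same Gaussian process kernel when read out at a single layer or time. We give a short, self-contained proof. Its one substantial step shows that any event of vanishing probability for independent mean-field neurons also has vanishing probability for the actual network. The mean-field equations then follow from Chebyshev's inequality. Depth and data are fixed, and the hidden widths grow in proportion. The activation need only be measurable, with a finite fourth moment under the mean-field Gaussians, and the kernels may be singular. Under the same assumptions we obtain the Gaussian next-to-leading-order fluctuations of the kernel. For polynomially bounded activations their moments converge as well.

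## 1 Introduction

Much of the theory of deep learning starts from networks of very large width $n$. With a Gaussian prior on the parameters, the output of a deep feedforward network (DNN) approaches a Gaussian process whose kernel is computed layer by layer [2–4]. Bayesian learning in this limit reduces to linear algebra.

A recurrent network (RNN) applies the same weight matrix at every time step. Its state therefore depends on the matrix that acts on it next, and the layerwise argument no longer applies. Segadlo et al. [1] treated both architectures with one field-theoretic calculation. They found mean-field equations that differ across times but agree at equal times, so that the output kernels coincide. They also computed the fluctuations around this limit, which distinguish the architectures.

The saddle-point approximation in [1] comes without error estimates. Rigorous Gaussian process limits for shared weights are due to Yang [5] and, with rates for Lipschitz activations, to Agazzi, Mosig García and Trevisan [6]. Both proofs have to carry an approximation through the nonlinearity at each step. The first does so with a law of large numbers for dependent neurons, and the second with a stability estimate for two coupled trajectories.

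Here we avoid that task by comparing probability laws. Given the same past, the next pre-activation vector is Gaussian both in the network and in a model of independent neurons. The parameters of these two Gaussians differ by $O(n^{-1/2})$. In dimension $n$ this is just small enough to keep their likelihood ratio bounded in mean square. Hence whatever holds with probability tending to one for independent neurons also holds for the network. This property is Le Cam's *contiguity* [8].

Concretely, we fix the depth and the data, let the hidden widths grow in proportion, and assume that the activation is measurable with finite mean-field fourth moments. Section 3 proves the mean-field equations and the Gaussian process limit for any finite set of input sequences (Theorem 1). The whole argument consists of Gaussian conditioning, the inequalities of Chebyshev and Cauchy–Schwarz, and one Gaussian integral. Section 4 deduces the equality of the kernels and predictions. It also states the next-to-leading-order result (Theorem 2), whose proof is in the Appendix and is not needed for Theorem 1.

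## 2 Theoretical background

### 2.1 Bayesian supervised learning

A prior on the parameters induces a joint law of the outputs on the training and test inputs, called the *network prior*. Predictions are made by conditioning this law on the training labels. It therefore suffices to find the joint law of the outputs on an arbitrary finite set of inputs.

### 2.2 Network architectures

Fix input sequences $x_\alpha^{(0)},\dots,x_\alpha^{(A)}\in\mathbb R^{n_{\rm in}}$, for $\alpha=1,\dots,n_D$. The pre-activations $h_\alpha^{(a)}\in\mathbb R^{n_a}$ obey

$$
h_\alpha^{(a)}=W^{(a)}\phi\big(h_\alpha^{(a-1)}\big)+W^{({\rm in},a)}x_\alpha^{(a)}+\xi^{(a)},\qquad 0\le a\le A+1. \tag{1}
$$

The activation $\phi:\mathbb R\to\mathbb R$ acts on each coordinate, and the first term is absent for $a=0$. The last step is the readout: $x_\alpha^{(A+1)}=0$ and $y_\alpha=h_\alpha^{(A+1)}\in\mathbb R^{n_{\rm out}}$. An input given only to the first layer corresponds to $x_\alpha^{(a)}=0$ for $a>0$.

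In a DNN every step has its own parameters. In an RNN the steps $a\le A$ share their parameters, and the readout has its own. We record this by

$$
M_{a,b}=\begin{cases}1&\text{if } a=b,\text{ or if the network is an RNN and }a,b\le A,\\ 0&\text{otherwise.}\end{cases} \tag{2}
$$

The numbers $A,n_D,n_{\rm in},n_{\rm out}$ are fixed. We let $n=\max_{a\le A}n_a\to\infty$ with $n_a/n\to\nu_a>0$ for $a\le A$. In an RNN all these widths equal $n$.

### 2.3 Parameter priors

Distinct parameters are independent centered Gaussians. The entries of $W^{(a)}$, $W^{({\rm in},a)}$ and $\xi^{(a)}$ have variances $g_a^2/n_{a-1}$, $g_0^2/n_{\rm in}$ and $\sigma_a^2$, respectively. The constants $g_a,\sigma_a\ge0$ are fixed. In an RNN, $g_a=g$ for $1\le a\le A$ and $\sigma_a=\sigma$ for $0\le a\le A$.

## 3 Unified change-of-measure approach to RNNs and DNNs

### 3.1 Marginalization of the parameter prior

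We first write both architectures in one form. Bring every layer, including the readout, to $n$ neurons by adding neurons that receive input as in (1) but have no outgoing connections. This does not affect the original neurons. Write each distinct parameter array as its standard deviation times a standard Gaussian array. Place these arrays side by side in a single matrix $Z$ with $n$ rows.

Number the pairs $(a,\alpha)$ as $k=1,\dots,m$ in order of increasing $a$. Then (1) becomes

$$
h_k=Zu_k,\qquad u_k=u_k(h_1,\dots,h_{k-1}). \tag{3}
$$

For $k=(a,\alpha)$, the vector $u_k$ has the blocks

$$
\frac{g_a}{\sqrt{n_{a-1}}}\big(\phi(h^{(a-1)}_{\alpha,i})\big)_{i\le n_{a-1}},\qquad \frac{g_0}{\sqrt{n_{\rm in}}}\,x_\alpha^{(a)},\qquad \sigma_a
$$

at the positions belonging to $W^{(a)}$, $W^{({\rm in},a)}$ and $\xi^{(a)}$, and zeros elsewhere. We write $h_{<k}=(h_1,\dots,h_{k-1})$. The standard conditioning argument [9, 10] integrates out $Z$ one step at a time.

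**Lemma 1.** *Write $u_k=\sum_{j<k}\lambda_ju_j+v_k$ with $v_k$ orthogonal to $u_1,\dots,u_{k-1}$. Given $h_{<k}$, the vector $Zv_k=h_k-\sum_{j<k}\lambda_jh_j$ has law $\mathcal N(0,|v_k|^2I_n)$.*

*Proof.* Let $E_k$ be the orthogonal complement of $u_1,\dots,u_{k-1}$. We show inductively that, given $h_{<k}$, the restriction of $Z$ to $E_k$ is standard Gaussian. This is clear for $k=1$. Suppose it holds for $k$. The conditioning fixes $v_k\in E_k$. So $Zv_k$ has the stated law and is independent of the restriction of $Z$ to $E_{k+1}=E_k\cap v_k^\perp$. Conditioning further on $h_k$ is the same as conditioning on $Zv_k$, and thus leaves that restriction standard Gaussian. ∎

### 3.2 Auxiliary variables

The auxiliary variables of [1] form the Gram matrix $C_{kl}=u_k\cdot u_l$. Explicitly,

$$
C^{(a,b)}_{\alpha\beta}=M_{a,b}\Big[\sigma_a^2+\frac{g_0^2}{n_{\rm in}}x_\alpha^{(a)}\!\cdot x_\beta^{(b)}+\mathbb 1_{a,b\ge1}\frac{g_a^2}{n_{a-1}}\sum_{i\le n_{a-1}}\phi\big(h^{(a-1)}_{\alpha,i}\big)\phi\big(h^{(b-1)}_{\beta,i}\big)\Big]. \tag{4}
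$$

The *mean-field equations* replace the average over neurons by an average $\langle\cdot\rangle$ over a Gaussian vector $\zeta\sim\mathcal N(0,\overline C)$ in $\mathbb R^m$:

$$
\overline C^{(a,b)}_{\alpha\beta}=M_{a,b}\Big[\sigma_a^2+\frac{g_0^2}{n_{\rm in}}x_\alpha^{(a)}\!\cdot x_\beta^{(b)}+\mathbb 1_{a,b\ge1}\,g_a^2\big\langle\phi(\zeta^{(a-1)}_\alpha)\phi(\zeta^{(b-1)}_\beta)\big\rangle\Big]. \tag{5}
$$

They determine $\overline C$ by recursion on $\max(a,b)$. Each stage gives a positive semidefinite matrix, because it is the expectation of a Gram matrix. Our only assumption on the activation is the following.

> **(H)** The function $\phi$ is Borel, and at each stage $a\le A$ of the recursion $\langle\phi(\zeta_\alpha^{(a)})^4\rangle<\infty$ for all $\alpha$.

This holds for ReLU, erf and step functions. More generally, it holds for every Borel function bounded by a constant times $\exp(|x|^{2-\varepsilon})$ with $0<\varepsilon<2$.

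Let $H$ be the $n\times m$ matrix with columns $h_k$. Its row $H_i$ is the full history of neuron $i$. We consider two laws for $H$:

- $P$, its law in the network;
- $Q$, under which the rows are independent copies of $\zeta$.

The vectors $u_k$ and the matrix $C$ are functions of $H$, so they are defined under both laws. Under $Q$ the sum in (4) has independent terms, and (5) and (H) give

$$
\mathbb E_Q\,C=\overline C,\qquad \mathbb E_Q|C-\overline C|^2=O(1/n). \tag{6}
$$

These are the only facts about the architecture and the activation that the next proof uses.

### 3.3 Contiguity

**Proposition 1.** *Assume (H). For every sequence of events $B_n$, if $Q(B_n)\to0$ then $P(B_n)\to0$.*

It follows that a quantity which tends to zero in $Q$-probability also does so in $P$-probability. The same holds for boundedness in probability, since $Y_n$ is bounded in probability exactly when $\varepsilon_nY_n\to0$ in probability for every deterministic $\varepsilon_n\to0$. We write $o_P$ and $O_P$ for these notions under $P$.

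*Proof.* Suppose the statement holds for events determined by $h_{<k}$, which is trivial for $k=1$. We extend it to events determined by $h_1,\dots,h_k$.

The vectors $u_1,\dots,u_k$ are functions of $h_{<k}$. The following two facts hold under $Q$, and therefore under $P$ by the induction hypothesis.

**(a)** We have $C_{jl}-\overline C_{jl}=O_P(n^{-1/2})$ for $j,l\le k$, and $|h_j|^2=O_P(n)$ for $j<k$. Under $Q$ this follows from (6) and $\mathbb E_Q|h_j|^2=n\overline C_{jj}$.

**(b)** If a fixed $\gamma\in\mathbb R^k$ satisfies $\sum_{j,l}\gamma_j\gamma_l\overline C_{jl}=0$, then $\sum_j\gamma_ju_j=0$ with probability tending to one. Under $Q$ this holds almost surely, because $\mathbb E_Q|\sum_j\gamma_ju_j|^2=0$ by (6).

Let $p$ and $q$ be the conditional laws of $h_k$ given $h_{<k}$ under $P$ and $Q$. Choose a maximal set $J\subset\{1,\dots,k-1\}$, possibly empty, for which $\overline C_{JJ}$ is invertible. With $P$-probability tending to one, the vectors $u_j$, $j\in J$, are linearly independent by (a) and span $u_1,\dots,u_{k-1}$ by (b). On this event Lemma 1 gives

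$$
p=\mathcal N\Big(\sum_{j\in J}\lambda_jh_j,\ s^2I_n\Big),\qquad \lambda=C_{JJ}^{-1}C_{Jk},\qquad s^2=C_{kk}-C_{kJ}\lambda. \tag{7}
$$

By Gaussian regression, $q$ is given by the same formula, with constants $\bar\lambda,\bar s$ computed from $\overline C$. We use this version of $q$ for every value of $h_{<k}$. Since $\lambda$ and $s^2$ are smooth functions of $C$ near $\overline C$, fact (a) yields

$$
\lambda-\bar\lambda=O_P(n^{-1/2}),\qquad s^2-\bar s^2=O_P(n^{-1/2}). \tag{8}
$$

If $\bar s=0$, then (b) gives $u_k=\sum_{j\in J}\bar\lambda_ju_j$, and hence $p=q$, with probability tending to one. In this case put $\chi=1$.

If $\bar s>0$, put $r=s^2/\bar s^2$. For $0<r<2$, completing the square in each of the $n$ coordinates gives

$$
\chi:=\int\Big(\frac{dp}{dq}\Big)^2dq=\big(1-(r-1)^2\big)^{-n/2}\exp\Bigg(\frac{\big|\sum_{j\in J}(\lambda_j-\bar\lambda_j)h_j\big|^2}{(2-r)\,\bar s^2}\Bigg). \tag{9}
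$$

Both factors are $O_P(1)$, by (8) and (a).

Now let $B_n$ be determined by $h_1,\dots,h_k$, with $Q(B_n)\to0$. Its conditional probability $q(B_n)$ is a function of $h_{<k}$ with $\mathbb E_Q\,q(B_n)=Q(B_n)\to0$. The induction hypothesis gives $q(B_n)=o_P(1)$. By Cauchy–Schwarz, with probability tending to one,

$$
p(B_n)^2\le\chi\,q(B_n)=o_P(1).
$$

Bounded convergence gives $P(B_n)=\mathbb E_P\,p(B_n)\to0$. ∎

### 3.4 Network prior

**Theorem 1.** *Consider a DNN or an RNN as in Section 2, and assume (H). As $n\to\infty$:*

1. *$C=\overline C+O_P(n^{-1/2})$, where $\overline C$ solves (5).*
2. *For each $a\le A$ and each Borel $f:\mathbb R^m\to\mathbb R$ with $\langle|f(\zeta)|\rangle<\infty$, the average $n_a^{-1}\sum_{i\le n_a}f(H_i)$ converges in probability to $\langle f(\zeta)\rangle$.*
3. *The output vectors $(y_{\alpha,i})_{\alpha\le n_D}$, for $i\le n_{\rm out}$, converge jointly in law to independent $\mathcal N(0,K)$ vectors, where*
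$$K_{\alpha\beta}=\overline C^{(A+1,A+1)}_{\alpha\beta}.$$

*Proof.* Under $Q$, statement 1 is Chebyshev's inequality and statement 2 is the weak law of large numbers. Proposition 1 transfers both to $P$.

The readout parameters are independent of the hidden layers. Given these layers, the output vectors are therefore independent with law $\mathcal N(0,C^{(A+1,A+1)})$. Statement 3 follows from statement 1 by bounded convergence of the conditional characteristic functions. ∎

Ref. [1] also considers biases or input weights whose sharing pattern differs from that of the recurrent weights. This only moves blocks within $u_k$, so that each term in (4) and (5) gets its own factor $M_{a,b}$. The proof is unchanged.

## 4 Comparison of RNNs and DNNs

### 4.1 Kernel

**Corollary 1.** *Consider a DNN and an RNN with the same inputs, the same constants $g_a,\sigma_a$, and the same activation satisfying (H). Their blocks $\overline C^{(a,a)}$ agree for every $a$. In particular, they have the same kernel $K$.*

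*For $a\ne b$, the block $\overline C^{(a,b)}$ vanishes in the DNN. It also vanishes in the RNN if $\phi$ is odd, $\sigma=0$, and input is given only at time $0$.*

*Proof.* We have $M_{a,a}=1$ in both architectures. For $a=b$, the average in (5) depends only on $\overline C^{(a-1,a-1)}$. Induction on $a$ proves the first claim. In the DNN, $M_{a,b}=0$ for $a\ne b$.

Under the additional conditions on the RNN, (5) gives $\overline C^{(0,b)}=0$ for $b\ge1$. If $a\neq b$ and $\overline C^{(a-1,b-1)}=0$, the two Gaussians in (5) are independent. The average then factorizes into two means of an odd function, so $\overline C^{(a,b)}=0$. ∎

The same induction applies if the RNN draws new biases at each step instead of having $\sigma=0$.

### 4.2 Predictive distribution

Split the inputs into training data $D$ and test data $*$. Conditioning the limiting network prior on the labels $y_D$ gives, independently for each output neuron,

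$$
y_*\sim\mathcal N\big(K_{*D}K_{DD}^{+}y_D,\ K_{**}-K_{*D}K_{DD}^{+}K_{D*}\big). \tag{10}
$$

Here $+$ denotes the pseudoinverse, and $y_D$ must lie in the range of $K_{DD}$. By Corollary 1, this distribution is the same for the two architectures. Together with Theorem 1, this is the main result of [1].

As in [1], formula (10) conditions the limiting prior. If the labels carry Gaussian observation noise of fixed positive variance, the finite-width posteriors of the outputs also converge to a common limit. Indeed, they reweight the priors in Theorem 1 by a fixed bounded, continuous, positive function (compare [12]).

### 4.3 Next-to-leading-order corrections

Put $X=\sqrt n\,(C-\overline C)$. Its limit is built from a source of noise and a linear response.

Consider an entry $e=(a,\alpha;b,\beta)$ of $C$ with $a,b\ge1$, and set

$$
f_e(\zeta)=M_{a,b}\,g_a^2\,\phi(\zeta^{(a-1)}_\alpha)\phi(\zeta^{(b-1)}_\beta),\qquad n_e=n_{a-1},\qquad \nu_e=\nu_{a-1}.
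$$

If $a=0$ or $b=0$, set $f_e=0$, $n_e=n$ and $\nu_e=1$. In all cases $C_e$ is a constant plus $n_e^{-1}\sum_{i\le n_e}f_e(H_i)$. The noise is the centered Gaussian symmetric matrix $\Gamma$ with

$$
\operatorname{Cov}(\Gamma_e,\Gamma_{e'})=\frac{\operatorname{Cov}\big(f_e(\zeta),f_{e'}(\zeta)\big)}{\max(\nu_e,\nu_{e'})}. \tag{11}
$$

To define the response, let $w=(\zeta^{(a-1)}_\alpha,\zeta^{(b-1)}_\beta)$ have covariance $\Sigma$. For a symmetric $m\times m$ matrix $S$, let $S_w$ be its $2\times2$ block with the same indices. For a square-integrable function $f$ of $w$, put

$$
D_Sf=\tfrac12\Big\langle f(w)\big(w^{\mathsf T}\Sigma^+S_w\Sigma^+w-\operatorname{tr}\Sigma^+S_w\big)\Big\rangle. \tag{12}
$$

When $\ker\Sigma\subset\ker S_w$, this is the derivative of $\langle f\rangle$ with respect to the covariance in direction $S$. To see this, differentiate the Gaussian density on the range of $\Sigma$.

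The linearization of (5) is the map $T$ given by $(TS)_e=D_Sf_e$, with $(TS)_e=0$ if $a=0$ or $b=0$. The entry $(TS)_e$ involves only entries of $S$ with time indices below $\max(a,b)$. Hence $T^{A+2}=0$, and $1-T$ is invertible.

**Theorem 2.** *Under the assumptions of Theorem 1, $X$ converges in law to $(1-T)^{-1}\Gamma$. If in addition $|\phi|$ is bounded by a polynomial, all moments of $X$ converge to those of this limit.*

The proof is in the Appendix. To recover the explicit formulas of [1], take one input and drop its index. Put

$$
F_k=g_{k+1}^2\frac{\partial\langle\phi(\zeta^{(k)})^2\rangle}{\partial\overline C^{(k,k)}},\qquad
\rho_{a,b}=\prod_{k=b}^{a-1}F_k,\qquad
G_{b,c}=g_b^2g_c^2\operatorname{Cov}\big(\phi(\zeta^{(b-1)})^2,\phi(\zeta^{(c-1)})^2\big),
$$

with $F_k=0$ if $\overline C^{(k,k)}=0$. Then $(TS)^{(k+1,k+1)}=F_kS^{(k,k)}$, so $X^{(a,a)}$ converges in law to $\sum_{b=1}^a\rho_{a,b}\Gamma^{(b,b)}$. The response function $\rho$ is the same for both architectures, by Corollary 1.

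In a DNN the variables $\zeta^{(b)}$ are independent, so $G_{b,c}=0$ for $b\neq c$. The limiting variance is therefore

$$
V_a=\begin{cases}\displaystyle\sum_{b=1}^a\rho_{a,b}^2\,\nu_{b-1}^{-1}\,G_{b,b}&\text{DNN},\\[3mm] \displaystyle\sum_{b,c=1}^a\rho_{a,b}\,\rho_{a,c}\,G_{b,c}&\text{RNN}.\end{cases} \tag{13}
$$

The quantity $V_a/n$ is the propagator $\Delta_{11}^{(a,a),(a,a)}$ of [1].

For polynomially bounded $\phi$, Theorem 2 gives $\operatorname{Var}C^{(a,a)}=V_a/n+o(1/n)$. It also gives the leading fourth cumulant of the output. By conditional Gaussianity, the joint cumulant of $(y_i,y_i,y_j,y_j)$ for $i\ne j$ equals $\operatorname{Var}C^{(A+1,A+1)}$, which is $V_{A+1}/n+o(1/n)$.

## 5 Discussion

We have proved the mean-field equations of [1], the equality of the two kernels, and the fluctuation formula (13), for fixed depth and data, proportional widths, and activations satisfying (H). The formulas themselves are due to [1]. For single inputs and odd activations, the agreement of the two mean-field theories appeared earlier in [11]. The contribution here is the proof through Proposition 1, which we have not found in the literature on these networks.

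The closest rigorous works are [5] and [6], and both also start from Gaussian conditioning. Yang's master theorem [5, Theorem 5.4] gives almost sure limits for a large class of programs with nonsmooth nonlinearities. Its induction establishes a law of large numbers for every controlled test function. Our fact (b) is a form of his observation that limiting linear relations already hold at finite width.

Agazzi, Mosig García and Trevisan [6] use, as we do in (7) and (8), that the conditional parameters are smooth functions of a Gram matrix once degeneracies are removed. They then couple the network to its limit through common Gaussian noise and propagate the error with a Lipschitz bound. Reeves [13] gives a related coupling for symmetric matrices, with Lipschitz nonlinearities and a nonsingular limiting covariance.

The simplification in Section 3 comes from evaluating $p$ and $q$ at the *same* past. There is then no difference between trajectories to pass through $\phi$, and all averages are computed for independent neurons. No continuity, truncation, or law of large numbers for dependent variables is needed. A singular kernel gives the easier case $p=q$.

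Changes of measure have a long history in mean-field theory. Ben Arous and Guionnet [14] and Moynot and Samuelides [15] used them to prove large-deviation principles for noisy spin and neuronal dynamics. Shiga and Tanaka [16] used likelihood ratios to study fluctuations of interacting particles. Proving contiguity from successive conditional laws is also a classical idea [17, Chapter V].

At next-to-leading order, Wen et al. [7] prove a central limit theorem for a broader class of programs, assuming that the nonlinearities have many derivatives of polynomial growth. Theorem 2 concerns only the networks (1), but needs no derivatives and so includes ReLU, the main example of [1].

Our results have several limits. The convergence in Theorem 1 is in probability or in law, whereas [5] obtains almost sure convergence of averages. We keep the widths proportional, as in [1], while [6] allows them to grow at unrelated rates. Ref. [1] states no integrability condition on $\phi$. We require the fourth moments that appear in its Hessian, and make no claim when they are infinite. Finally, we do not compute the $1/n$ shift of the mean of $C$, or address the numerical findings of [1].

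## 6 Appendix

### 6.1 Next-to-leading-order corrections

We prove the convergence in law in Theorem 2. The idea is to linearize for polynomial observables and extend to all others by contiguity.

**Common noise.** We use a coupling of the kind found in [6, 13]. Write $J_k,\lambda_{kj},s_k$ for the quantities in (7) at step $k$. Put $z_k=Zv_k/|v_k|$, using a fresh standard Gaussian vector if $v_k=0$. By Lemma 1, $z_1,\dots,z_m$ are independent standard Gaussian vectors in $\mathbb R^n$. Define

$$
\bar h_k=\sum_{j\in J_k}\bar\lambda_{kj}\bar h_j+\bar s_kz_k .
$$

The matrix $\overline H$ with these columns has law $Q$. The classical central limit theorem shows that $\Gamma_n=\sqrt n\,(C(\overline H)-\overline C)$ converges in law to $\Gamma$.

With probability tending to one, the $h_k$ satisfy the same triangular system without bars. Let $\omega_i\in\mathbb R^m$ be the $i$-th row of $(z_1,\dots,z_m)$. Solving the two systems gives

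$$
H_i=L\omega_i,\qquad \overline H_i=\overline L\omega_i,
$$

where $\overline L$ is deterministic, $\overline L\,\overline L^{\mathsf T}=\overline C$, and $L\to\overline L$ in probability by (8). Moreover $LL^{\mathsf T}=C$. Indeed, the $u_k$ satisfy the same system as the $h_k$, with $s_kz_k$ replaced by the orthogonal vectors $v_k$ of length $s_k$.

**Reduction.** Fix an entry $e$ with $a,b\ge1$; the other entries of $X$ and $\Gamma_n$ vanish. For a square-integrable function $f$ of the corresponding pair $w$, put

$$
R_n(f)=\frac{\sqrt n}{n_e}\sum_{i\le n_e}\big[f(H_i)-f(\overline H_i)\big]-D_Xf .
$$

Then

$$
X_e=(\Gamma_n)_e+(TX)_e+R_n(f_e). \tag{14}
$$

It suffices to show that $R_n(f)=o_P(1)$ for every such $f$. Equation (14) then gives $X=(1-T)^{-1}\Gamma_n+o_P(1)$.

**Polynomials.** If $f$ is a polynomial, write $f(L\omega)=\sum_\mu c_\mu(L)\,\omega^\mu$ as a finite sum of monomials with continuous coefficients. Let $\langle f\rangle_C$ denote its average under $\mathcal N(0,C)$. With probability tending to one,

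$$
R_n(f)=\sum_\mu\big[c_\mu(L)-c_\mu(\overline L)\big]\frac{\sqrt n}{n_e}\sum_{i\le n_e}\big(\omega_i^\mu-\mathbb E\,\omega_i^\mu\big)
+\Big[\sqrt n\big(\langle f\rangle_C-\langle f\rangle_{\overline C}\big)-D_Xf\Big].
$$

Each term of the first sum is $o_P(1)\,O_P(1)$. For the last bracket, $\langle f\rangle_C$ is a polynomial in $C$ by Wick's formula, and $X=O_P(1)$. Fact (b) shows that $\ker\Sigma\subset\ker X_w$ with probability tending to one. On that event the linear term of the Taylor expansion is $D_Xf$, so the bracket is $o_P(1)$.

**General observables.** Polynomials are dense in $L^2$ of a Gaussian measure. Choose polynomials $f_n\to f$ in $L^2$, changing so slowly with $n$ that $R_n(f_n)=o_P(1)$. Put $d_n=f-f_n$. By Chebyshev's inequality,

$$
\frac{\sqrt n}{n_e}\sum_{i\le n_e}\big(d_n(H_i)-\langle d_n\rangle\big)
$$

tends to zero in $Q$-probability. It therefore tends to zero in $P$-probability, by Proposition 1. The same sum formed from $\overline H$ tends to zero because $\overline H$ has law $Q$. Finally, Cauchy–Schwarz in (12) bounds $|D_Xd_n|$ by a constant times $|X|\langle d_n^2\rangle^{1/2}=o_P(1)$. Hence $R_n(f)=R_n(f_n)+R_n(d_n)=o_P(1)$. ∎

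### 6.2 Convergence of moments

Assume that $|\phi|$ is bounded by a polynomial. We repeat the proof of Proposition 1 with tail bounds. Call a family of events $B_{n,t}$, for $0\le t\le\ln n$, *rare* if its probabilities are at most $c_1e^{-c_2t^2}$ for some constants $c_1,c_2>0$ independent of $n$ and $t$.

**Tails under $Q$.** For each fixed $\delta>0$, the families $\{|X|>\delta t\}$ and $\{|h_j|^2>n(\overline C_{jj}+1)\}$ are $Q$-rare. To see this, discard the event that some row has norm above $\ln n$. Its probability is at most $c_1e^{-c_2\ln^2n}$.

Outside this event, the independent summands in (4) and in $|h_j|^2$ equal their truncations to $\{|H_i|\le\ln n\}$. The truncated summands have bounded variances and are bounded by a power of $\ln n$, and their means are changed by $O(1/n)$. Bernstein's inequality gives the claim, since $t\le\ln n$ and every power of $\ln n$ is $o(\sqrt n)$.

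**Transfer to $P$.** Every $Q$-rare family is $P$-rare. Suppose this is known for families determined by $h_{<k}$. Let $B_{n,t}$ be determined by $h_1,\dots,h_k$, with $Q(B_{n,t})\le c_1e^{-c_2t^2}$. Fix $\delta\in(0,1]$ and consider the following events:

- $q(B_{n,t})>e^{-c_2t^2/2}$;
- $|X_{jl}|>\delta t$ for some $j,l\le k$;
- $|h_j|^2>n(\overline C_{jj}+1)$ for some $j<k$;
- one of the finitely many relations (b) used at step $k$ fails.

Each is determined by $h_{<k}$ and is $Q$-rare: the first by Markov's inequality, the next two by the preceding step, and the last because it is $Q$-null. They are thus $P$-rare.

Outside these events, and for large $n$, formula (7) holds and $|\lambda-\bar\lambda|+|s^2-\bar s^2|=O(\delta t/\sqrt n)$. Either $p=q$, or (9) gives $\chi\le e^{c_3\delta^2t^2}$ with $c_3$ independent of $\delta$. Choose $\delta$ so that $c_3\delta^2\le c_2/4$. Then

$$
p(B_{n,t})\le\sqrt{\chi\,q(B_{n,t})}\le e^{-c_2t^2/8}.
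$$

Taking expectations shows that $B_{n,t}$ is $P$-rare. The finitely many small values of $n$ are absorbed into the constant.

**Moments.** We now have $P(|X|>t)\le c_1e^{-c_2t^2}$ for $t\le\ln n$, with new constants. So $\mathbb E_P[|X|^\ell;\,|X|\le\ln n]$ is bounded for each $\ell$.

By (3), $|X|$ is at most a fixed polynomial in $n$ and the norm of $Z$. Each moment of $X$ therefore grows at most polynomially in $n$, and

$$
\mathbb E_P\big[|X|^\ell;\,|X|>\ln n\big]\le\big(\mathbb E_P|X|^{2\ell}\big)^{1/2}\big(c_1e^{-c_2\ln^2n}\big)^{1/2}\longrightarrow0.
$$

All moments of $X$ are thus bounded uniformly in $n$. Together with convergence in law, this implies that they converge. ∎
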